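# A Short Proof of the Characterization of Matrices with the Same Krylov Residual Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a nonsingular $n$ by $n$ matrix, and let $v$ be a vector for which $Av,\dots,A^nv$ are linearly independent. Greenbaum and Strakoš determined all matrices $B$ such that $\mathrm{span}\{Bv,\dots,B^kv\}=\mathrm{span}\{Av,\dots,A^kv\}$ for $k=1,\dots,n$. We prove their theorem in a few lines, by showing that the condition says exactly that $BA^{-1}$ maps each of these spaces onto itself. The proof handles both implications at once and makes no use of Hessenberg structure.

For nonsingular $A$ and an arbitrary vector $v$, the same argument describes all matrices that share only the first $m$ spaces with $A$. We also rederive, under the independence assumption, the known constructions of equivalent matrices with special properties.

## 1 Introduction

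Consider a linear system $Ax=b$ with nonsingular $A$, and an initial guess whose residual is $v$. At step $k$, the GMRES method [9] chooses a correction from the Krylov space $K_k(A,v)=\mathrm{span}\{v,Av,\dots,A^{k-1}v\}$. Its residual is the shortest vector in

$$v+AK_k(A,v). \tag{1}$$

The residuals therefore depend on $A$ only through the *Krylov residual spaces* $AK_k(A,v)$. Two matrices that have the same such spaces produce the same residuals from $v$.

Greenbaum and Strakoš [5, Theorem 1] found all matrices $B$ having the same Krylov residual spaces as $A$, assuming that $Av,\dots,A^nv$ are linearly independent. Their result is stated as Theorem 1 below. They showed that $B$ can be unitary, or can have any prescribed nonzero eigenvalues. This work led to the prescription of convergence curves by Greenbaum, Pták, and Strakoš [4], to the parametrization of Arioli, Pták, and Strakoš [1], and to studies of GMRES through unitary matrices [3,6]. See [7, section 5.7] for a survey.

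The proof in [5] has three stages. Let $W$ be the unitary matrix obtained by orthonormalizing $Av,\dots,A^nv$, and let $H=W^*AW$. First, an induction shows that the spaces agree exactly when $Bv$ is a nonzero multiple of $Av$ and $\tilde H=W^*BW$ is an unreduced upper Hessenberg matrix. Next, a computation of $W^*v$ turns the condition on $Bv$ into a condition on the first column of $\tilde HH^{-1}$. Finally, the two Hessenberg patterns are compared, column by column, to show that $\tilde HH^{-1}$ is triangular.

The closest precedent for our argument is the proof of a second characterization, [5, Theorem 2]. It begins by observing that $B$ must carry the basis $v,w^1,\dots,w^{n-1}$, where the $w^j$ are the columns of $W$, to a nested basis of the residual spaces. This is condition (5) below, written in coordinates. It then inverts the matrix of this second basis to obtain a formula for $B$. Theorem 1 can be recovered by writing that formula for both $A$ and $B$ and eliminating the common factor. This is the shortest route through the earlier literature that we know.

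Our simplification is to do the elimination on the subspaces themselves, before any basis is chosen. It then reduces to one substitution. The three stages above are not needed, and neither are the second basis, its inverse, or a factorization of $A$. The recurrence for Krylov spaces that we use is standard, and our contribution is the resulting proof.

Matrices are complex and $n$ by $n$ unless stated otherwise. As in [5], square brackets denote the span of a list of vectors. We write $e_j$ for the $j^{th}$ unit vector, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

Section 2 contains the proof and its extension to the first $m$ spaces. Sections 3 and 4 recover applications from [5], and section 5 concludes.

## 2 Characterization of the Equivalent Matrices

Let $A$ be nonsingular, and put

$$S_0=\{0\},\qquad S_k=AK_k(A,v)=[Av,\dots,A^kv],\quad k\ge 1 .$$

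**Theorem 1** (Greenbaum and Strakoš). Assume that $Av,\dots,A^nv$ are linearly independent. Let $W=(w^1,\dots,w^n)$ be a unitary matrix with $[w^1,\dots,w^k]=S_k$ for $k=1,\dots,n$, and let $H=W^*AW$. Then a matrix $B$ satisfies

$$BK_k(B,v)=AK_k(A,v),\qquad k=1,\dots,n, \tag{2}$$

if and only if

$$B=WRHW^* \tag{3}$$

for some nonsingular upper triangular matrix $R$.

*Proof:* For any matrix $M$, the spaces $X_k=[Mv,\dots,M^kv]$ satisfy

$$X_0=\{0\},\qquad X_k=M\big([v]+X_{k-1}\big), \tag{4}$$

and this recurrence determines each space from the one before. So (2) holds if and only if the $S_k$ satisfy the recurrence for $B$:

$$S_k=B\big([v]+S_{k-1}\big),\qquad k=1,\dots,n. \tag{5}$$

The recurrence for $A$ gives $[v]+S_{k-1}=A^{-1}S_k$, so (5) reads

$$S_k=BA^{-1}S_k,\qquad k=1,\dots,n. \tag{6}$$

Since $S_k=[w^1,\dots,w^k]$, this says precisely that $R=W^*BA^{-1}W$ is nonsingular and upper triangular. Solving for $B$ gives $B=WRW^*A=WRHW^*$, and conversely (3) forces $R=W^*BA^{-1}W$. $\square$

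The step after (6) is only the meaning of triangularity. A matrix maps every space $[e_1,\dots,e_k]$ *into* itself exactly when it is upper triangular, and it then maps all of them *onto* themselves exactly when it is nonsingular. Note also that $B$ was not assumed to be nonsingular.

The passage from (2) to (6) does not use linear independence, and it can be stopped at any index. It is remarked in [5], without details, that the characterization can be adapted to these cases. Here the same proof covers them.

Fix any vector $v$ and any $m\ge1$, and let $d=\dim S_m$. The spaces $S_k$ are nested, and their dimension grows by at most one at each step. By (4), they remain constant once two consecutive ones agree. Hence $\dim S_k=k$ for $k\le d$, and $S_k=S_d$ for $d\le k\le m$.

**Theorem 2.** Let $A$ be nonsingular, $v$ arbitrary, $m\ge1$, and $d=\dim S_m$. Let $W$ be a unitary matrix whose first $k$ columns span $S_k$ for $k=1,\dots,d$, and let $H=W^*AW$. Then $BK_k(B,v)=AK_k(A,v)$ for $k=1,\dots,m$ if and only if

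$$B=W\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}HW^*, \tag{7}$$

where $R_{11}$ is a $d$ by $d$ nonsingular upper triangular matrix and $R_{12}$, $R_{22}$ are arbitrary.

*Proof:* As before, the first $m$ spaces agree if and only if $BA^{-1}S_k=S_k$ for $k\le m$. The conditions with $k>d$ repeat the one with $k=d$. The others say that $W^*BA^{-1}W$ maps $[e_1,\dots,e_k]$ onto itself for $k\le d$, which is the block form in (7). $\square$

The same block form, with $R_{22}$ nonsingular, appears in Matalon and Spillane [8, Lemma 8] as the relation between two nested residual bases. Prescribed GMRES behavior with early termination is studied in [2].

From now on we keep the assumptions and notation of Theorem 1, and we call $B$ *equivalent* to $A$ if (2) holds. The second characterization of [5] is obtained by writing (5) in the basis

$$V=(v,w^1,\dots,w^{n-1}). \tag{8}$$

The first $k$ columns of $V$ span $[v]+S_{k-1}=A^{-1}S_k$. Taking $k=n$ shows that $V$ is nonsingular.

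**Theorem 3** ([5, Theorem 2]). Under the assumptions of Theorem 1, let $\hat H=V^{-1}W$. Then $B$ is equivalent to $A$ if and only if $B=W\hat R\hat HW^*$ for some nonsingular upper triangular matrix $\hat R$.

*Proof:* Condition (5) says that the first $k$ columns of $BV$ and of $W$ have the same span for every $k$. This means that $BV=W\hat R$ with $\hat R$ nonsingular and upper triangular. Now use $V^{-1}=\hat HW^*$. $\square$

If $v=\sum_j g_jw^j$, then $g_n\neq0$ because $V$ is nonsingular. The columns of $\hat H$ are $e_2,\dots,e_n$, followed by $g_n^{-1}(1,-g_1,\dots,-g_{n-1})^T$. This is the matrix displayed in [5].

## 3 Equivalent Normal Matrices

The constructions in this section and the next originate in [5]. We include them to show that the applications follow from section 2 alone.

### 3.1 Unitary Matrices

*There is a unitary matrix equivalent to $A$.*

Orthonormalize the columns of $V$ in order, obtaining $q^1,\dots,q^n$, and define $B$ by $Bq^k=w^k$. Then $B$ is unitary. It maps $[v]+S_{k-1}=[q^1,\dots,q^k]$ onto $S_k$, which is (5). Such matrices are studied in detail in [3,6].

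### 3.2 Hermitian Positive Definite Matrices

*If $x^*Ax\ne0$ for all $x\neq0$, there is a Hermitian positive definite matrix equivalent to $A$.*

Every trailing principal submatrix of $H$ is nonsingular, since a null vector, padded with zeros, would give a nonzero $y$ with $y^*Hy=0$. Gaussian elimination starting from the last row therefore gives $H=UL$, with $U$ upper triangular, $L$ lower triangular, and both nonsingular. Taking $R=L^*U^{-1}$ in (3) gives $B=WL^*LW^*$.

### 3.3 Real Symmetric Matrices

*Suppose that $A$ and $v$ are real and that $\eta=\|A^{-1}-A^{-T}\|_F/\sqrt2$ satisfies $\eta\|A\|<1$. Then there is a real symmetric matrix $B$ equivalent to $A$ with $\|B^{-1}-A^{-1}\|_F=\eta$.*

(The smallness condition in [5] is expressed through the eigenvalues of $A$. The norm condition used here is more restrictive.)

Choose $W$ real, and let $X$ be the symmetric matrix having the same lower triangle as $H^{-1}$, diagonal included. Then $N=X-H^{-1}$ is the strict upper triangle of the skew-symmetric matrix $H^{-T}-H^{-1}$, so $\|N\|_F=\eta$. Since $\|HN\|\le\eta\|A\|<1$, the matrix $X=H^{-1}(I+HN)$ is nonsingular.

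Put $B=WX^{-1}W^T$. The difference $B^{-1}-A^{-1}=WNW^T$ maps $S_k$ into $S_{k-1}$, which lies in $A^{-1}S_k$. Hence $B^{-1}S_k\subseteq A^{-1}S_k$. The dimensions agree, so these spaces are equal, and (6) follows.

## 4 Any Nonzero Eigenvalues Are Possible

*Under the assumptions of Theorem 1, for any nonzero complex numbers $\lambda_1,\dots,\lambda_n$ there is a matrix equivalent to $A$ with these eigenvalues.*

We use the form of the construction given in [4]. Write

$$\prod_{j=1}^n(z-\lambda_j)=z^n-\sum_{j=0}^{n-1}\alpha_jz^j .$$

Let $C$ be the companion matrix with columns $e_2,\dots,e_n,(\alpha_0,\dots,\alpha_{n-1})^T$, and put $B=VCV^{-1}$. Then $B$ has the required eigenvalues. For $k<n$, it sends the first $k$ columns of $V$ to $w^1,\dots,w^k$, which gives (5) for these $k$. For $k=n$, condition (5) says that $B$ is nonsingular, and this holds because no $\lambda_j$ is zero. The same condition shows that an equivalent matrix never has a zero eigenvalue.

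## 5 Conclusions and Open Questions

For nonsingular $A$, a matrix $B$ shares the first $m$ Krylov residual spaces of $A$ exactly when $BA^{-1}$ maps each of them onto itself. This follows from a single recurrence, and the theorem of Greenbaum and Strakoš is the case of $n$ independent vectors, written in an orthonormal basis. The triangular factor in their formula is the matrix of $BA^{-1}$ in that basis.

The equivalence of (2) and (6) uses no inner product, so it holds over any field. For the same reason, it does not by itself answer the quantitative questions raised in [5], such as how to bound the condition number of an equivalent positive definite matrix in terms of simple properties of $A$.
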